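# Degree Five Is the Threshold for Efficient Adversarially Robust Learning of Polynomial Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial threshold functions of any fixed degree are efficiently learnable, but the learned classifier may tolerate much smaller perturbations than the target. This paper determines the degrees for which the loss in $\ell_\infty$ radius can be independent of the dimension $n$. The main result is a lower bound at degree five. If noisy sparse linear equations over $\mathbb F_3$ are pseudorandom, every polynomial-time learner loses a factor $\Omega(\sqrt{\log n})$, whatever form its hypothesis takes. This holds even if it only has to beat robust error $1/2$ by a constant. The proof constructs a quartic form that is positive on a large neighborhood for one observer and negative on a large neighborhood for a nearby observer with different information. An unconditional algorithm with constant loss for degree at most four shows that five is the exact threshold.

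## I. Introduction

Suppose that a polynomial of degree $d$ labels every example correctly under all perturbations of size $\delta$. A learner that sees only clean examples must return a classifier that withstands perturbations of size $\delta/\gamma$. With unlimited computation, $\gamma=1$ is attainable from polynomially many examples [2], [3]. With $\delta=0$, linear programming suffices. The radius loss $\gamma$ therefore measures a purely computational cost of robustness.

Finding the worst perturbation of a given polynomial is hard, but this does not imply that learning is hard. The learner may choose another polynomial, or a classifier that is not a polynomial at all. A lower bound needs two classes of data that are close to each other and yet look robustly separable to every efficient algorithm. We show that such data first appear at degree five.

### A. Related Work and Positioning

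Awasthi, Dutta, and Vijayaraghavan [1] introduced this problem for polynomial threshold functions (PTFs). They obtained $\gamma=1$ for degree one and $\gamma=O(\sqrt{\log n})$ for degree two, and left algorithms for higher degrees open. Their hardness statements concern proper learners, which must output a PTF of the target degree. Later computational work treats halfspaces with label noise [4], [5] and agnostic learning of robust classifiers [6]. We keep the realizable, distribution-free setting of [1] and allow any efficiently evaluable hypothesis.

A second line of work separates efficient learning from efficient robust learning under cryptographic or learning-theoretic assumptions [7]–[9]. These separations cover improper learners. Their targets are built for the purpose from codes and hard functions, so they do not locate a threshold among low-degree PTFs.

Several ingredients of our proof have earlier sources. Interlaced partitions with a geometric prior appear in Rubinstein's electronic mail game [10]. Orders of vanishing obstruct representations by sums of fourth powers in Becker's theory [11], and we use a quantitative form of that obstruction. The Fourier analysis of planted constraints follows [12], and the passage from one sample to many uses the hardcore lemma of [13]. The algorithm uses the cutting-plane scheme of [1] and truncation rounding [14], [15].

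### B. Research Gap and Contributions

We ask for which degrees efficient robust learning is possible with constant radius loss. The contributions are the following.

- *A quartic form with two opposite views:* We construct a form that is positive near one point and negative near another, each within a prescribed subspace. The points are $1/k$ apart, the neighborhoods have constant radius, and departures from either subspace have no effect below third order (Theorem 1).
- *Hardness at degree five:* Under a sparse learning-parity-with-noise assumption, every efficient learner has radius loss $\Omega(\sqrt{\log n})$ (Theorem 2).
- *Sharpness in the degree:* Degree at most four admits constant radius loss, with no assumption (Theorem 3).

Section II fixes the model. Section III builds the quartic form, and Section IV derives the lower bound. Section V gives the algorithm, and Section VI concludes.

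## II. Problem Formulation and Hardness Assumption

### A. Robust Error and Radius Loss

For a distribution $\mathcal D$ on $\mathbb R^n\times\{\pm1\}$ and a classifier $h$, define
$$
\operatorname{err}_\delta(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x':\ \|x'-x\|_\infty\le\delta,\ h(x')\ne y\big].
$$
A degree-$d$ PTF is $\operatorname{sgn}p$ with $\deg p\le d$ and $\operatorname{sgn}0=1$. The radius $\delta$, the example coordinates, and the target coefficients are rationals of at most $b$ bits.

An *efficient learner* receives $n,b,\delta,\varepsilon$ and independent examples, and runs in time $\operatorname{poly}(n,b,1/\varepsilon)$. It outputs a classifier $h$ that a fixed polynomial-time procedure evaluates on rational inputs. It has *radius loss* $\gamma$ for degree $d$ if $\mathbb E\operatorname{err}_{\delta/\gamma}(h)\le\varepsilon$ whenever some degree-$d$ PTF has zero $\delta$-robust error.

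### B. Noisy Sparse Equations

A *random equation* on $m$ variables consists of three distinct uniform indices $i_1,i_2,i_3\in[m]$, uniform nonzero coefficients $\alpha_1,\alpha_2,\alpha_3\in\mathbb F_3$, and a right-hand side $\beta\in\mathbb F_3$. In the *null* model, $\beta$ is uniform. In the *planted* model, all equations share a uniform secret $s\in\mathbb F_3^m$. Independently for each equation, $\beta=\sum_t\alpha_ts_{i_t}$ with probability $\vartheta$, and $\beta$ is uniform otherwise.

Two sequences of distributions are *indistinguishable* if every polynomial-size circuit family has distinguishing advantage $o(1)$.

**Assumption 1.** *For some constants $\kappa\in(0,1/2)$ and $\vartheta\in(0,1)$, planted and null systems of $\lfloor m^{1+\kappa}\rfloor$ equations are indistinguishable.*

This is the $\mathbb F_3$ version of Alekhnovich's sparse LPN assumption [16]. See [17] for its use over general fields and [18] for a survey and low-degree evidence. Known polynomial-time attacks need about $m^{3/2}$ equations.

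## III. A Quartic Form With Two Opposite Views

This section is unconditional. We encode vectors as univariate polynomials, so that one subspace gives even polynomials and the other gives odd polynomials. We show that these polynomials cannot be too flat at the origin. We then build a linear functional that is positive on the fourth powers of the even ones and negative on the fourth powers of the odd ones. All implied constants are absolute.

### A. Interlaced Partitions and Exact Identities

Fix integers $N\ge k\ge50$. Give each *type* $a\in[N]$ the probability $\pi_a=2^{-a}/(1-2^{-N})$. Let $\mathcal P_+$ partition $[N]$ into the pairs $\{j,j+1\}$ with $j$ even and the remaining singletons. Define $\mathcal P_-$ in the same way with $j$ odd.

For $y=\pm1$, let $\Pi_y:\mathbb R^N\to\mathbb R^N$ be conditional expectation under $\pi$ given $\mathcal P_y$. On a pair, it replaces both $\ell_j$ and $\ell_{j+1}$ by $(2\ell_j+\ell_{j+1})/3$. Set
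$$
\bar\ell_a=\min\{a/k,1\},\qquad \ell^y=\Pi_y\bar\ell .
$$
In each coordinate, one projection raises $\bar\ell_a$ by at most $1/(3k)$ and the other lowers it by at most $2/(3k)$. Hence
$$
\|\ell^+-\ell^-\|_\infty\le 1/k,\qquad \|\ell^y-\bar\ell\|_\infty\le1/k. \tag{1}
$$

Define polynomials in $\lambda$ by
$$
P_0=0,\qquad P_1=1,\qquad \lambda P_j=\tfrac23P_{j+1}+\tfrac13P_{j-1}. \tag{2}
$$
The polynomial $P_j$ is even for odd $j$ and odd for even $j$. For $\ell\in\mathbb R^N$, put $\Delta_j=\ell_j-\ell_{j+1}$ and
$$
t_\ell=\sum_{j=1}^{N-1}\Delta_jP_j=E_\ell+O_\ell,
$$
where the even part $E_\ell$ collects the odd $j$ and the odd part $O_\ell$ collects the even $j$. Thus $O_\ell=0$ on the range of $\Pi_+$, and $E_\ell=0$ on the range of $\Pi_-$.

Averaging the pair $\{j,j+1\}$ sets $\Delta_j$ to zero. It adds $\Delta_j/3$ to $\Delta_{j-1}$ and $2\Delta_j/3$ to $\Delta_{j+1}$, where these exist. By (2),
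$$
t_{\Pi_+\ell}\equiv E_\ell+\lambda O_\ell,\qquad
t_{\Pi_-\ell}\equiv \lambda E_\ell+O_\ell\pmod{P_N}. \tag{3}
$$

### B. Uniform Nonvanishing Near the Origin

Write $\lambda(\zeta)=(2\zeta+\zeta^{-1})/3$ and $\zeta'=1/(2\zeta)$. Solving (2) gives
$$
P_j(\lambda(\zeta))=\frac{\zeta^j-\zeta'^{\,j}}{\zeta-\zeta'}. \tag{4}
$$
The circle $|\zeta|=2^{-1/2}$ maps onto the segment $I=[-\sqrt8/3,\sqrt8/3]$, and larger circles map onto ellipses around $I$. Let $\Omega$ be the closed region bounded by the image of $|\zeta|=0.9$. It is symmetric about $0$ and lies in the unit disc. Its interior contains $I$ and the disc $|\lambda|\le1/5$.

Extend $\ell$ by $\ell_a=\ell_N$ for $a>N$, and let
$$
A(\zeta)=(1-\zeta)\sum_{a\ge1}\ell_a\zeta^{a-1},\qquad |\zeta|<1 .
$$
Summation by parts gives $\sum_j\Delta_j\zeta^j=\ell_1-A(\zeta)$. Therefore
$$
t_\ell(\lambda(\zeta))=\frac{A(\zeta')-A(\zeta)}{\zeta-\zeta'},\qquad
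|A(\zeta)|\le\|\ell\|_\infty\frac{|1-\zeta|}{1-|\zeta|}. \tag{5}
$$
Evaluating at $|\zeta|=0.9$ and using the maximum principle gives
$$
\max_\Omega|t_\ell|\le72\qquad\text{if }\|\ell\|_\infty\le1.1. \tag{6}
$$
For a polynomial $f$, let $f_{[j]}$ be the coefficient of $\lambda^j$ in $f(\lambda/20)$.

**Lemma 1 (A large coefficient of low order).** *There are $\mu=e^{-O(k)}$ and an integer $L=O(k)$, both independent of $N$, such that $\|\ell-\bar\ell\|_\infty\le1/10$ implies, for $t=t_\ell$,*
$$
\sum_{j\le L}t_{[j]}^4\ge\mu^4,\qquad \sum_{j>L}t_{[j]}^4\le\mu^4/2 .
$$

*Proof.* For real $\zeta\in(0,1)$ we have $A(\zeta)=\mathbb E\,\ell_G$, where $G\ge1$ is geometric with $\Pr[G>a]=\zeta^a$. At $\zeta_*=1-1/k$,
$$
A(\zeta_*)\ge\zeta_*^{k-1}-0.1\ge e^{-1}-0.1,\qquad A(\zeta_*')\le 3/k+0.1 .
$$
The second bound uses $\bar\ell_a\le a/k$ and $\mathbb EG\le3$. Since $0<\zeta_*-\zeta_*'\le1/2$, the function
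$$
f(\zeta)=\frac{t(\lambda(\zeta))}{k(1-\zeta)}
$$
satisfies $|f(\zeta_*)|\ge1/5$. It is holomorphic on $0<|\zeta|<1$.

On the circle $|\zeta|=1-1/(2k)$, we have
$$
|A(\zeta)|\le2.2k|1-\zeta|,\quad |A(\zeta')|\le4,\quad |\zeta-\zeta'|\ge0.48,\quad k|1-\zeta|\ge1/2 .
$$
Hence $|f|\le22$ there. Apply Hadamard's three-circles theorem to the radii $2^{-1/2}<\zeta_*<1-1/(2k)$. The exponent of the inner circle is
$$
\frac{\log\big((1-1/(2k))/\zeta_*\big)}{\log\big(\sqrt2\,(1-1/(2k))\big)}\ge\frac1k .
$$
The maximum of $|f|$ on the inner circle is thus at least $22\cdot110^{-k}$, and so $\max_I|t|\ge110^{-k}$.

The two-constants theorem [19] provides $\theta_0>0$, depending only on $\Omega$, $I$, and the disc $|\lambda|\le1/40$, such that every holomorphic $g$ with $|g|\le1$ on $\Omega$ satisfies
$$
\max_I|g|\le\Big(\max_{|\lambda|\le1/40}|g|\Big)^{\theta_0}.
$$
Apply this to $t/72$, and note that $\max_{|\lambda|\le1/40}|t|\le2\max_j|t_{[j]}|$. We obtain $\max_j|t_{[j]}|\ge\mu$ for some $\mu=e^{-O(k)}$.

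Cauchy's estimate on $|\lambda|=1/5$ gives $|t_{[j]}|\le72\cdot4^{-j}$. The tail bound therefore holds for some $L=O(k)$. It forces the large coefficient to have index at most $L$. ∎

### C. Separating Even and Odd Fourth Powers

For $0\le j\le4L$, let $\omega_j=100^{\,j^2-8Lj}$. These weights are nonincreasing and at most $1$. Define
$$
\nu_0(f)=\sum_{j=0}^L(-1)^j\omega_j^4f_{[4j]},\qquad \nu(f)=\nu_0(f\bmod P_N).
$$
The functional $\nu$ is linear and vanishes on multiples of $P_N$.

**Lemma 2 (Sign separation).** *For a suitable $N=O(k^2)$, the following hold.*

1. *Every polynomial $f$ satisfies $|\nu(f)|\le O(k)\max_\Omega|f|$.*
2. *If $\ell=\Pi_y\ell$ and $\|\ell-\bar\ell\|_\infty\le1/10$, then $y\,\nu(t_\ell^4)\ge\omega_L^4\mu^4/8=e^{-O(k^2)}$.*

*Proof.* Let $\ell$ be as in item 2. Put $t=t_\ell$ and $g_j=\omega_jt_{[j]}$. If $j_1+\dots+j_4=4j$ with $j\le L$ and all $j_i\ge0$, then
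$$
\omega_j^4\prod_{i=1}^4t_{[j_i]}=100^{-\sum_i(j_i-j)^2}\prod_{i=1}^4g_{j_i}.
$$
By parity, $g_j=0$ unless $(-1)^j=y$. The terms with all $j_i=j$ therefore contribute $\sum_{j\le L}g_j^4$ to $y\nu_0(t^4)$.

Group the other terms by the offset $v=(j_i-j)_i\in\mathbb Z^4\setminus\{0\}$. By Hölder's inequality, each group has absolute value at most $100^{-\|v\|_2^2}\sum_{j\le4L}g_j^4$. Since $\sum_{v\ne0}100^{-\|v\|_2^2}<1/2$, Lemma 1 and the monotonicity of $\omega_j$ give
$$
y\nu_0(t^4)\ge\frac12\sum_{j\le L}g_j^4-\frac12\sum_{L<j\le4L}g_j^4\ge\frac{\omega_L^4\mu^4}{4}. \tag{7}
$$

We next compare $\nu$ with $\nu_0$. By (4), all zeros of $P_N$ lie in $I$. For $\lambda$ inside $\Omega$, Hermite's remainder formula gives
$$
f(\lambda)-(f\bmod P_N)(\lambda)=\frac{P_N(\lambda)}{2\pi i}\oint_{\partial\Omega}\frac{f(z)\,dz}{P_N(z)(z-\lambda)} .
$$
By (4), $|P_N|\ge0.9^N/2$ on $\partial\Omega$. The disc $|\lambda|\le1/20$ lies inside the image of $|\zeta|=0.8$, so $|P_N|\le12\cdot0.8^N$ on that disc. Cauchy's estimate gives $|\nu_0(f)|\le(L+1)\max_{|\lambda|=1/20}|f|$ for every $f$. Consequently,
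$$
|\nu(f)-\nu_0(f)|\le O(k)\,(8/9)^N\max_\Omega|f| .
$$
This proves item 1. For $f=t^4$, use (6) and take $N$ to be a large multiple of $k^2$. The error is then at most half of the right-hand side of (7), which proves item 2. ∎

### D. Two-View Guarantee

We identify a quartic form $\Phi(\ell)$ with its symmetric four-linear form.

**Theorem 1 (Two opposite views).** *For every $k\ge50$, there are $N=O(k^2)$ and a quartic form $\Phi$ on $\mathbb R^N$ with the following properties for both $y=\pm1$.*

1. *If all $\|v_i\|_\infty\le1$, then $|\Phi(v_1,v_2,v_3,v_4)|\le e^{O(k^2)}$.*
2. *For all $v_i$, we have $\Phi(\Pi_yv_1,\Pi_yv_2,v_3,v_4)=\Phi(\Pi_yv_1,\Pi_yv_2,\Pi_yv_3,\Pi_yv_4)$.*
3. *If $\ell=\Pi_y\ell$ and $\|\ell-\bar\ell\|_\infty\le1/10$, then $y\,\Phi(\ell)\ge1$.*

*Proof.* Rescale $\nu$ by $8/(\omega_L^4\mu^4)$. With $E=E_\ell$ and $O=O_\ell$, define
$$
\boxed{\;\Phi(\ell)=\nu\big(E^4+4\lambda E^3O+6\lambda^2E^2O^2+4\lambda EO^3+O^4\big).\;}
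$$
The even and odd parts of $t_\ell$ also obey (6). Property 1 follows from Lemma 2 and polarization. On the range of either projection, $\Phi(\ell)=\nu(t_\ell^4)$, so Lemma 2 also gives property 3.

By (3),
$$
\Phi(\ell)-\Phi(\Pi_+\ell)=\nu\big(O^3\,[\,4(\lambda-\lambda^3)E+(1-\lambda^4)O\,]\big).
$$
The right-hand side is a sum of products of four linear forms in $\ell$. In each product, at least three factors vanish on the range of $\Pi_+$. Its four-linear form is therefore zero whenever two arguments lie in that range. This is property 2 for $y=+1$. Exchanging $E$ and $O$ proves it for $y=-1$. ∎

## IV. Hardness at Degree Five

Each example will carry a sparse random copy of $\Phi$ in its own coordinates, together with a point at which to evaluate it. The evaluation map has degree five. Property 2 lets us hide, under Assumption 1, everything that lies outside the view $\Pi_y$.

### A. Close and Far Examples

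Let $\mathbf 1_a$ be the $a$-th basis vector, and define the kernel
$$
c(a_1,\dots,a_4)=\Phi(\mathbf 1_{a_1}/\pi_{a_1},\dots,\mathbf 1_{a_4}/\pi_{a_4}).
$$
Then $\Phi(v_1,\dots,v_4)=\mathbb E\big[c(a_1,\dots,a_4)\prod_i(v_i)_{a_i}\big]$ for independent $a_i\sim\pi$. Let $c_y$ be obtained by applying $\Pi_y$ to all four arguments of $c$. The operator $\Pi_y$ is self-adjoint in $L^2(\pi)$. Hence $c_y$ is the kernel of $\Phi\circ\Pi_y$, and property 2 says that
$$
\text{applying }\Pi_y\text{ to any two arguments of }c\text{ gives }c_y. \tag{8}
$$

Let $K=e^{O(k^2)}$ be an upper bound on both $\max|c|$ and $2^N$. For large $m$, choose $k=\lfloor c_0\sqrt{\log m}\rfloor$, with $c_0>0$ small enough that $K\le m^{\kappa/4}$. Set
$$
\eta=\frac{\vartheta^2}{49K},\qquad M=\Big\lfloor\frac{m^{1+\kappa}}{11}\Big\rfloor .
$$
Then $\eta^2M/m\to\infty$.

The *close* distribution $\mathsf C_y$ on pairs $(u,w)\in\mathbb R^{m^4}\times\mathbb R^m$ is generated in three steps.

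1. Draw independent types $a_1,\dots,a_m\sim\pi$, and set $w_i=\ell^y_{a_i}$.
2. Given the types, draw $M$ independent *clauses*. A clause is a uniform tuple $e$ of four distinct indices and a sign $\sigma\in\{\pm1\}$ with mean $\eta\,c(a_{e_1},\dots,a_{e_4})$.
3. For $e\in[m]^4$, let $u_e$ be $m^4$ times the sum of the signs of the clauses with tuple $e$.

The *far* distribution $\mathsf F_y$ is defined in the same way with $c_y$ in place of $c$. Using the same types and clauses for both labels, (1) gives a coupling with
$$
\|\mathsf C_+-\mathsf C_-\|_\infty\le1/k. \tag{9}
$$
The far distributions are separated by the quintic
$$
q(u,w)=\sum_{e\in[m]^4}u_e\,w_{e_1}w_{e_2}w_{e_3}w_{e_4}.
$$

**Lemma 3 (Robust separation).** *With probability $1-o(1)$ over $(u,w)\sim\mathsf F_y$, we have $y\,q>0$ on the entire $\ell_\infty$ ball of radius $1/20$ around $(u,w)$.*

*Proof.* We have $m\pi_a\ge m/K\ge m^{7/8}$. By Chernoff's bound, with probability $1-o(1)$, every type $a$ occurs $(1\pm0.01)m\pi_a$ times. Fix such types.

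For $\|w'-w\|_\infty\le1/20$, define
$$
\ell_a=\frac1{m\pi_a}\sum_{i:\,a_i=a}w'_i .
$$
Then $\|\ell-\ell^y\|_\infty\le0.061$. Since $\Pi_y$ is an $\ell_\infty$ contraction that fixes $\ell^y$, (1) gives $\|\Pi_y\ell-\bar\ell\|_\infty\le1/10$. By Theorem 1,
$$
y\,m^{-4}\sum_{e\in[m]^4}c_y(a_{e_1},\dots,a_{e_4})\prod_iw'_{e_i}=y\,\Phi(\Pi_y\ell)\ge1 .
$$
Each summand has absolute value at most $16K$. Restricting the average to distinct indices therefore changes it by at most $192K/m=o(1)$.

Let $S(w')$ be the average of $\sigma\prod_iw'_{e_i}$ over the clauses. We have shown that $y\,\mathbb ES(w')\ge3\eta/4$. Extend $S-\mathbb ES$ to a multilinear function of four vectors in $[-2,2]^m$. Its absolute value is maximized at vertices. By Hoeffding's inequality, this maximum exceeds $\eta/4$ with probability at most
$$
2^{4m+1}e^{-M\eta^2/8192}=o(1).
$$
Outside that event, every $(u',w')$ in the ball satisfies
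$$
y\,q(u',w')\ge m^4M\eta/2-16m^4/20>0. \qquad∎
$$

### B. Reduction From Sparse Equations

**Lemma 4 (Hiding).** *Under Assumption 1, $\mathsf C_y$ and $\mathsf F_y$ are indistinguishable for each $y$.*

*Proof.* We give a polynomial-size randomized circuit that maps the planted model to $\mathsf C_y$ and the null model to $\mathsf F_y$, up to total variation $o(1)$.

*Types.* Draw independent blocks $\xi_1,\dots,\xi_m\in\mathcal P_y$ according to $\pi$. The secret $s$ then determines the types. If $\xi_i=\{j,j+1\}$, let $a_i=j+1$ when $s_i=0$ and $a_i=j$ otherwise. If $\xi_i$ is a singleton, let $a_i$ be its element. These types are independent with law $\pi$. The circuit can compute $w$ without $s$, because $\ell^y$ is constant on blocks.

Let $\chi(\beta)=e^{2\pi i\beta/3}$. For a tuple $e$ with blocks $\xi_e$, expand the kernel as a function of $s_e\in\mathbb F_3^4$. Averaging over a coordinate of $s_e$ applies $\Pi_y$ to the corresponding argument. By (8), the Fourier coefficients of weight one and two vanish. Thus
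$$
c(a_{e_1},\dots,a_{e_4})=c_y(\xi_e)+\sum_{\alpha\in\mathcal A}\widehat c_{\xi_e}(\alpha)\,\chi(\alpha\cdot s_e), \tag{10}
$$
where $\mathcal A$ consists of the $48$ vectors in $\mathbb F_3^4$ of weight three or four, and $|\widehat c_{\xi_e}(\alpha)|\le K$.

*Equations.* Split the input into pools of $M$, $2M$, and $8M$ equations.

To obtain an equation of weight three, take one from the first pool. Insert a uniform new index with coefficient zero at a uniform position.

To obtain an equation of weight four, take one from the second pool and the next unused equation of the third pool with the same first index. Add or subtract them so that this variable cancels. Discard the result if the four remaining indices are not distinct.

With unlimited pools, the outputs are independent given $s$. By symmetry, they have uniform distinct indices and uniform coefficient vectors of the prescribed weight. The finite pools suffice for $M$ outputs with probability $1-o(1)$. Indeed, by Chernoff's bound, every index comes first at most $4M/m$ times in the second pool and at least $4M/m$ times in the third. Each pair is discarded with probability $O(1/m)$.

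For each of the $M$ outputs, choose weight three with probability $2/3$ and weight four otherwise. This gives triples $(e,\alpha,\beta)$ with $\alpha$ uniform on $\mathcal A$ and independent of $e$. In the planted model,
$$
\mathbb E[\chi(\beta)\mid e,\alpha,s]=\vartheta_\alpha\,\chi(\alpha\cdot s_e),
$$
where $\vartheta_\alpha=\vartheta$ for weight three and $\vartheta_\alpha=\vartheta^2$ for weight four. In the null model, this expectation is zero.

*Signs.* For each triple, draw $\sigma$ with mean
$$
\eta\Big(c_y(\xi_e)+\frac{48}{\vartheta_\alpha}\operatorname{Re}\big[\widehat c_{\xi_e}(\alpha)\chi(\beta)\big]\Big),
$$
which lies in $[-1,1]$ by the choice of $\eta$. Average over $\alpha$ and $\beta$. By (10), the mean is $\eta c$ in the planted model and $\eta c_y$ in the null model.

Finally, form $u$ from the clauses. Hardwiring all probabilities to accuracy $m^{-10}$ changes the output law by $o(1)$. ∎

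### C. Many Samples and the Lower-Bound Guarantee

An advantage of $o(1)$ for one sample is too large for a hybrid argument over polynomially many samples. We remove this difficulty with the hardcore lemma of Maurer and Tessaro [13]. We include a short minimax proof in the style of Nisan's argument in [20].

**Lemma 5 (Hardcore pair).** *Let $X,Y$ be distributions on $\{0,1\}^D$, let $S$ be a size bound, and let $\varepsilon,\tau\in(0,1)$. Suppose that circuits of size $\operatorname{poly}(S,D,1/\tau)$, for a fixed polynomial, distinguish $X$ from $Y$ with advantage at most $\varepsilon$. Then there are distributions $X'\le X/(1-\varepsilon)$ and $Y'\le Y/(1-\varepsilon)$ that circuits of size $S$ distinguish with advantage at most $\tau$.*

*Proof.* Suppose not. The minimax theorem gives a mixture of size-$S$ circuits and their negations whose mean on $X'$ exceeds its mean on $Y'$ by more than $\tau$, for all admissible $X',Y'$. Some average $f$ of $O(D/\tau^2)$ of these circuits is within $\tau/2$ of the mixture at every input. Thus $\mathbb Ef(X')>\mathbb Ef(Y')$ for all admissible pairs.

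Let $X'$ be the normalized portion of $X$ of mass $1-\varepsilon$ on which $f$ is smallest. Let $Y'$ be the corresponding portion of $Y$ on which $f$ is largest. Every threshold of $f$ is a small circuit, so for each $\theta$,
$$
\Pr[f(X')>\theta]=\frac{(\Pr[f(X)>\theta]-\varepsilon)_+}{1-\varepsilon}
\le\min\Big\{1,\frac{\Pr[f(Y)>\theta]}{1-\varepsilon}\Big\}=\Pr[f(Y')>\theta].
$$
Integrating over $\theta$ gives a contradiction. ∎

The distribution $X'$ is supported inside the support of $X$ and is within total variation $\varepsilon$ of it. The same holds for $Y'$.

**Theorem 2 (Hardness at degree five).** *Under Assumption 1, there is a constant $C$ with the following property. Fix $\varepsilon\in(0,1/6)$ and any learning algorithm with running time $\operatorname{poly}(n)$. For infinitely many $n$, there is a distribution with $O(\log n)$-bit coordinates on which a degree-five PTF with coefficients in $\{0,1\}$ has $\operatorname{err}_{1/20}=0$, while the output $h$ of the algorithm satisfies*
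$$
\boxed{\;\mathbb E\operatorname{err}_{C/\sqrt{\log n}}(h)\ge\tfrac12-3\varepsilon.\;}
$$
*In particular, no efficient learner for any degree $d\ge5$ has radius loss $o(\sqrt{\log n})$.*

*Proof.* Let $n=2(m^4+m)$. Condition $\mathsf F_y$ on the event in Lemma 3. This changes it by $o(1)$ in total variation, so Lemma 4 still holds.

Suppose that the algorithm uses at most $T$ examples. With its coins fixed, training followed by one prediction is a circuit of some size $S=\operatorname{poly}(n)$. For large $m$, apply Lemma 5 with $\tau=\varepsilon/(2T)$ to obtain $\mathsf F'_y$ and $\mathsf C'_y$ for each $y$.

Define two learning problems. In both, the label $y$ is uniform and the two halves of $x$ are independent given $y$:
$$
\mathcal D_1:\ x\sim(\mathsf F'_y,\mathsf C'_y),\qquad
\mathcal D_2:\ x\sim(\mathsf C'_y,\mathsf F'_y).
$$
On $\mathcal D_j$, the classifier that applies $\operatorname{sgn}q$ to the $j$-th half has $\operatorname{err}_{1/20}=0$.

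Let $h_j$ be the output after training on $\mathcal D_j$, and let $R_j$ be its expected $(1/k)$-robust error there. Replacing the two halves of a test point by their unprimed versions costs at most $2\varepsilon$. By (9), a perturbation of size $1/k$ then turns the close half into a sample for the opposite label. Using label $y$ in $\mathcal D_1$ and label $-y$ in $\mathcal D_2$, we obtain
$$
R_1\ge\Pr[h_1(\mathsf F_y,\mathsf C_{-y})=-y]-2\varepsilon,\qquad
R_2\ge\Pr[h_2(\mathsf C_y,\mathsf F_{-y})=y]-2\varepsilon. \tag{11}
$$

Change the training set from $\mathcal D_2$ to $\mathcal D_1$, one half of one example at a time. After all other randomness is fixed, each of the $2T$ steps changes the prediction probability by at most $\tau$. Next change the test point from $(\mathsf C_y,\mathsf F_{-y})$ to $(\mathsf F_y,\mathsf C_{-y})$. By Lemma 4, this costs $o(1)$.

The two probabilities in (11) therefore sum to at least $1-\varepsilon-o(1)$. Hence $R_1+R_2\ge1-6\varepsilon$ for large $m$, and one of the two distributions has $R_j\ge1/2-3\varepsilon$. Finally, $1/k=O(1/\sqrt{\log n})$. ∎

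## V. Constant Radius Loss up to Degree Four

We now show that the degree in Theorem 2 cannot be lowered. In that construction, the quartic form in $w$ changes from one example to the next. A quartic target has the same fourth derivative everywhere, which allows the following normalization.

### A. Normalized Linear Constraints

Rescale the coordinates so that $\delta=9$. We may assume that the target $p^*$ is nonzero, has degree $j\le4$, and has integer coefficients of polynomial bit length. Choose $v_1,\dots,v_j\in[-1,1]^n$ that maximize $\tau=|D^jp^*[v_1,\dots,v_j]|$, so that $\tau\ge1$. With independent uniform signs $\sigma_i$, set
$$
\tilde p(x)=2^{1-j}\tau^{-1}\,\mathbb E\,p^*\Big(x+2\sum_i\sigma_iv_i\Big).
$$
Within distance $1$ of an example with label $y$, every averaged value satisfies $yp^*\ge0$. The same average weighted by $\prod_i\sigma_i$ equals $\pm2^j\tau$. Hence $y\tilde p\ge2$ there. Also, $|D^4\tilde p|\le1/8$ on arguments in $[-1,1]^n$.

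Consider the following linear constraints on a polynomial $p$ of degree at most four, for all examples $(x,y)$ and all $z,v_i\in[-1,1]^n$:
$$
y\,p(x+z)\ge1,\qquad |D^4p[v_1,v_2,v_3,v_4]|\le1. \tag{12}
$$
They hold on a coefficient ball of radius $2^{-\operatorname{poly}(n,b)}$ around $\tilde p$, whose coefficients have size at most $2^{\operatorname{poly}(n,b)}$.

### B. Prediction by a Zero-Sum Game

Let $B(v,w)$ be the polar form, or blossom [21], of $p$ evaluated at $(v,v,w,w)$. Let $p_0,g,H,T,U$ be the derivatives of $p$ of orders $0,\dots,4$ at any point $x$. Then
$$
\begin{aligned}
B(x+v,x+w)={}&p_0+\tfrac12g\cdot(v+w)+\tfrac1{12}\big(H[v,v]+4H[v,w]+H[w,w]\big)\\
&+\tfrac1{12}\big(T[v,v,w]+T[v,w,w]\big)+\tfrac1{24}U[v,v,w,w].
\end{aligned}\tag{13}
$$
The function $B$ does not depend on the expansion point $x$. It is symmetric, and it is quadratic in each argument.

Set $\rho=1/120000$ and $r=\rho/50$. For a random vector $Z$, let $\|Z\|_*=\max_i(\mathbb EZ_i^2)^{1/2}$. With $V$ and $W$ independent, define
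$$
\operatorname{val}_p(x')=\max_{\|V-x'\|_*\le49r}\ \min_{\|W-x'\|_*\le49r}\mathbb E\,B(V,W).
$$
The payoff is biaffine in the first and second moments of $V$ and $W$, which range over compact spectrahedra. The ellipsoid method [22] therefore computes this value within $1/16$ in polynomial time. The classifier $h_p$ outputs the sign of the computed value.

### C. A Certificate or a Violated Constraint

Let $\mathcal S=\{Y\succeq0:\ Y_{ii}\le1\ \forall i\}$. For a symmetric matrix $A$, put
$$
\operatorname{sdp}(A)=\max_{Y\in\mathcal S}\langle A,Y\rangle,\qquad
\|A\|_{\mathcal S}=\operatorname{sdp}(A)+\operatorname{sdp}(-A).
$$

**Lemma 6 (Truncation rounding, after [14], [15]).** *For any fixed $J\ge1$, one can find in polynomial time a vector $v\in[-1,1]^n$ with*
$$
\operatorname{sdp}(A)\le J^2A[v,v]+\|A\|_{\mathcal S}/J+1 .
$$
*One can also find $v=\operatorname{top}(A)\in[-1,1]^n$ with $\|A\|_{\mathcal S}\le64|A[v,v]|+4$.*

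*Proof.* Write an optimal $Y$ as the Gram matrix of vectors $y_i$. Set $Z_i=\langle y_i,\sigma\rangle$, where $\sigma$ has four-wise independent uniform signs from a polynomial-size sample space. Then $\mathbb EZZ^{\mathsf T}=Y$ and $\mathbb EZ_i^4\le3$.

Clip each coordinate to $[-J,J]$ to obtain $Z'$. Since $|Z_i-Z'_i|\le Z_i^2/(4J)$, we have $\|Z-Z'\|_*\le1/(2J)$. Polarization gives $|\mathbb EA[V,W]|\le\|A\|_{\mathcal S}\|V\|_*\|W\|_*$ for any jointly distributed $V,W$. Taking $V=Z-Z'$ and $W=Z+Z'$ yields
$$
\mathbb EA[Z',Z']\ge\operatorname{sdp}(A)-\|A\|_{\mathcal S}/J .
$$
Output the best value of $Z'/J$. The additive $1$ absorbs numerical errors. For the second claim, apply the first to $A$ and $-A$ with $J=4$, and add the inequalities. ∎

**Lemma 7 (Certificate or cut).** *Given $p$ and an example $(x,y)$, a polynomial-time test either finds a violated constraint of (12) or certifies that $h_p(x')=y$ whenever $\|x'-x\|_\infty\le r$.*

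*Proof.* Let $p_0,g,H,T,U$ now be the derivatives of $yp$ at $x$, and put $s=p_0+\|H\|_{\mathcal S}$. To *probe* $v\in[-1,1]^n$, check (12) at $z=tv$ for $t\in\{0,\pm\frac12,\pm1,\frac35\rho\}$ and at $v_1=\dots=v_4=v$. The test stops if any check fails, so assume that all checks pass.

Then $p_0\ge1$. At $t=1/2$ and $t=1$, the odd part $o(t)$ of $yp(x+tv)$ is bounded in absolute value by the even part, which lies in $[1,25s/24]$. Since $o(1)-2o(1/2)=T[v,v,v]/8$, every probed vector satisfies
$$
|T[v,v,v]|\le25s,\qquad -H[v,v]\le2p_0. \tag{14}
$$

Compute $\Sigma\in\mathcal S$ with $\langle H,\Sigma\rangle\ge\operatorname{sdp}(H)-1$. Let $\theta=0.96$, and let $V$ be Gaussian with mean $x$ and covariance $\theta^2\rho^2\Sigma$. Consider $W=x+\rho Z$ with $\mathbb EZ=z$ and $\mathbb EZZ^{\mathsf T}=Y\in\mathcal S$. By (13), the payoff $y\,\mathbb EB(V,W)$ equals
$$
\Gamma=p_0+\frac\rho2g\cdot z+\frac{\rho^2}{12}\langle H,\theta^2\Sigma+Y\rangle+\frac{\rho^3\theta^2}{12}T[\Sigma,z]+\frac{\rho^4\theta^2}{24}U[\Sigma,Y].
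$$
Compute a feasible pair $(z,Y)$, with $Y\succeq zz^{\mathsf T}$, that minimizes $\Gamma$ within $1/100$. Then perform three groups of checks.

1. Let $v=\operatorname{top}(T[z,\cdot,\cdot])$, and probe $z$ and $(v\pm z)/2$. Polarization and (14) give $|T[v,v,z]|\le75s$. Hence $|T[\Sigma,z]|\le4804s$.
2. Let $v=\operatorname{top}(U[\Sigma,\cdot,\cdot])$ and $v'=\operatorname{top}(U[v,v,\cdot,\cdot])$, and check $|U[v,v,v',v']|\le1$. Hence $|U[\Sigma,Y]|\le64\cdot68+4$.
3. Apply Lemma 6 to $-H$ with $J=20$, and probe the result. By (14), $\operatorname{sdp}(-H)\le801p_0+\|H\|_{\mathcal S}/20$.

The probe of $z$ at $t=3\rho/5$, multiplied by $5/6$, gives
$$
\tfrac56p_0+\tfrac\rho2g\cdot z+\tfrac3{20}\rho^2H[z,z]\ge-\rho^3s .
$$
We also have $\langle H,Y\rangle\ge H[z,z]-\operatorname{sdp}(-H)$ and $H[z,z]\le\operatorname{sdp}(H)$. Since $\theta^2/12-1/15\ge1/100$, these bounds combine to give
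$$
\begin{aligned}
\Gamma&\ge\frac{p_0}6+\rho^2\Big(\frac{\operatorname{sdp}(H)}{100}-\frac{\operatorname{sdp}(-H)+1}{12}\Big)-600\rho^3s\\
&\ge\frac{p_0}6+\rho^2\Big(\frac{\|H\|_{\mathcal S}}{200}-81p_0-\frac{s}{200}\Big)\ \ge\ \frac17 .
\end{aligned}
$$
Thus $y\,\mathbb EB(V,W)\ge1/8$ for every $W$ with $\|W-x\|_*\le50r$, and $\|V-x\|_*\le48r$.

If $\|x'-x\|_\infty\le r$, then $V$ is admissible in the game at $x'$, and every admissible opponent is within $50r$ of $x$. Because $B$ is symmetric, the maximizer can play $V$ when $y=1$ and the minimizer can play $V$ when $y=-1$. Hence $y\operatorname{val}_p(x')\ge1/8$. ∎

### D. Learning Guarantee

**Theorem 3 (Constant loss up to degree four).** *PTFs of degree at most four have an efficient learner with radius loss $\gamma=9/r=5.4\cdot10^7$.*

*Proof.* We use the standard conversion of a cutting-plane method into a PAC learner [23], [24]. Run the ellipsoid method on the coefficients of $p$. Apply Lemma 7 to the current center and fresh examples, and cut whenever a violation is found. By Section V-A, there are at most $Q=\operatorname{poly}(n,b)$ cuts.

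Output $h_p$ once a center is certified on $\lceil(2/\varepsilon)\ln(2(Q+1)/\varepsilon)\rceil$ consecutive examples. By a union bound over the centers, with probability at least $1-\varepsilon/2$, the output is certified on all but an $\varepsilon/2$ fraction of $\mathcal D$. Its expected $r$-robust error is therefore at most $\varepsilon$. ∎

## VI. Conclusion

Under Assumption 1, degree-$d$ PTFs are efficiently learnable with constant $\ell_\infty$ radius loss if and only if $d\le4$. The positive direction is unconditional and uses an improper classifier, and its constant has not been optimized. We have not determined the exact growth of the loss at degree five, and the lower bound does not cover Euclidean perturbations.
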